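\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A sharp sampling threshold for frequency estimation in an integrated signal-plus-noise model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: A periodic signal of known shape and bounded variation is integrated, disturbed by a Wiener process, and recorded at $n$ instants of $[0,T]$ chosen in advance. We ask how well its frequency can be estimated when the delays between observations are unbounded: $T/n\to\infty$ and $(\ln T)/n\to R$. For bounded loss functions we study the local risk, minimized over all sampling schemes and all estimators. The risk is averaged over the frequency for deterministic schemes, or maximized over it for randomized schemes. There is a threshold $C$, equal to a largest mutual information per observation. If $R<C$, the optimal rate is $T\sqrt n$, and the exact constant is the largest Fisher information compatible with Shannon information $R$. If $R>C$, the normalized error tends to infinity for every scheme and every estimator. The normalized risk can stay bounded for all polynomial losses only when $R=0$, and in that case we obtain the exact minimax constant for deterministic schemes as well.

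\section{Introduction}

We study the process
\begin{equation}\label{model}
dX_t=f(\alpha t)\,dt+\sigma\,dW_t,\qquad X_0=0,
\end{equation}
where $f$ is a known function of period $1$, possibly discontinuous, $\sigma>0$ is known, and $\{W_t\}$ is a Wiener process. The unknown frequency $\alpha$ lies in $A=[\alpha_-,\alpha_+]\subset(0,\infty)$. The process is recorded at $n$ instants of $[0,T]$.

Dehay, El Waled and Monsan (2019) treated the model $dX_t=f(\alpha,t)\,dt+\sigma(\beta,t)\,dW_t$ under non-equidistant deterministic sampling with bounded delays. Under regularity and identifiability conditions, they obtained the rates $\sqrt T$ for $\alpha$ and $\sqrt n$ for $\beta$. They also proved that the maximum likelihood estimator is locally asymptotically minimax for losses with a polynomial majorant. Their conditions exclude a frequency parameter. We determine, in model~(\ref{model}), how far such an efficiency theorem extends when the parameter is a frequency and the delays are free.

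Under continuous observation, a frequency is estimated at rate $T^{3/2}$ for smooth signals and $T^2$ for signals with jumps (Ibragimov and Has'minskii 1981; H\"opfner and Kutoyants 2010). In regression models with $T$ of order $n$ the rate is $n^{3/2}$ (L\'evy-Leduc, Moulines and Roueff 2008; Serra 2026). Methods for choosing the instants are given by Trittler and Hamprecht (2009) and by Bosch and Plenio (2026).

It is also known, in other observation models, that a number of samples of order $\ln T$ can suffice. See Kitaev (1995) and Guti\'errez-Rubio, Stano and Loss (2020) for quantum measurements, and Boufounos et al.\ (2015) and Price and Song (2015) for sinusoids observed directly. The last paper is the closest to our question. It also points out that a count of bits makes this order necessary, but it determines neither the constant in the sample size nor the constant in the risk. In parameter modulation, where any coding of the parameter is allowed, error exponents are governed by channel coding quantities (see Merhav 2012). Here no coding is allowed, and only the instants can be chosen.

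The aim of this paper is to find both constants in model~(\ref{model}). Because the signal is integrated, an isolated observation is drowned by the Wiener process, so observations have to come in bursts. The first observation of a burst only fixes the level of $X$, which makes long bursts best for the Fisher information. On the other hand, a whole burst sees a single phase of the signal, and many phases are needed to rule out false frequencies. This favours short bursts.

Theorem~\ref{th:main} resolves this conflict when $T/n\to\infty$ and $(\ln T)/n\to R$. It concerns bounded losses, and the locally averaged risk of deterministic schemes or the local minimax risk of randomized ones. If $R$ is below the capacity $C(\alpha)$ defined in~(\ref{CJ}), the best achievable risk is that of a centred Gaussian error with variance $1/(T^2nJ^*(\alpha,R))$. If $R>C(\alpha)$, the rate $T\sqrt n$ is out of reach. In the same local sense, the smallest error that $n$ observations can give is $e^{-n(C(\alpha)+o(1))}$, whatever the horizon. We do not treat the case $R=C(\alpha)$, or instants chosen sequentially from the data.

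The proofs use three classical ideas: random coding (Shannon 1957), the converse through the information density (Verd\'u and Han 1994), and the two-point bound of Chazan, Zakai and Ziv (1975). The formula for $C$ has the form of a capacity per unit cost (Verd\'u 1990). What is specific here is the reduction of an arbitrary deterministic scheme to bursts, for both kinds of information at once, and the treatment of frequencies in resonance with the true one.

Section~\ref{s:frame} gives the assumptions and defines $C$ and $J^*$. Section~\ref{s:lower} proves two lower bounds valid for every scheme. Section~\ref{s:eff} studies the maximum likelihood estimator under burst sampling and deduces the optimal risk. Section~\ref{s:sin} treats the sinusoid. Appendix~A contains three technical lemmas, and Appendix~B the properties of $C$ and $J^*$.

\section{Framework}\label{s:frame}

A \emph{scheme} is a set of instants $0=t_0<t_1<\dots<t_{n'}\le T$ with $n'\le n$. Its delays $\Delta_i:=t_i-t_{i-1}$ are arbitrary.

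\bigskip\noindent\textbf{Assumption A1}\quad The function $f$ has period $1$, is of bounded variation on $[0,1]$, and is not almost everywhere constant.

\bigskip\noindent\textbf{Assumption A2}\quad The horizon $T=T_n$ satisfies $T/n\to\infty$ and $(\ln T)/n\to R\in[0,\infty]$.

\bigskip
We may take $f$ right-continuous and, after subtracting a known linear trend from $X$, of mean zero. Then $F(u):=\int_0^uf$ is periodic and Lipschitz. The letters $K$ and $c$ stand for positive constants that may change from line to line and never depend on $n$ or on the scheme. We write $e(x):=\exp(2\pi\mathrm{i}x)$. In any dimension, $\phi$ is the standard Gaussian density and $\xi$ a vector with this density. The variable $\zeta$ is $\mathcal N(0,1)$, and $U$ is uniform on $[0,1]$ and independent of $\xi$.

The normalized increments $Y_i:=(X_{t_i}-X_{t_{i-1}})/(\sigma\sqrt{\Delta_i})$ satisfy $Y=m(\alpha)+\xi$, where
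\begin{equation}\label{m}
m_i(\alpha):=\frac{F(\alpha t_i)-F(\alpha t_{i-1})}{\sigma\alpha\sqrt{\Delta_i}},\qquad m_i(\alpha)^2\le K\min\{\Delta_i,\Delta_i^{-1}\}.
\end{equation}
Put
$$w_i(\alpha):=\frac{t_{i-1}}{T\sqrt n}\;\frac{f(\alpha t_i)-f(\alpha t_{i-1})}{\sigma\alpha\sqrt{\Delta_i}}.$$
The function $m$ is Lipschitz, and differentiation gives $m_i'=T\sqrt n\,w_i+O(\sqrt{\Delta_i})$. Hence
\begin{equation}\label{w}
\big|m'(\alpha)-T\sqrt n\,w(\alpha)\big|\le K\sqrt T\qquad\text{for almost every }\alpha .
\end{equation}
Let $v_h(u)$ be the minimum of $2\sup|f|$ and $|df|([u-h,u+h])$. This function is periodic and bounded, and
\begin{equation}\label{osc}
|f(u+x)-f(u)|\le v_h(u)\quad\text{for }|x|\le h,\qquad \int_0^1v_h(u)\,du\le Kh .
\end{equation}
In particular $\omega(x):=\int_0^1(f(u+x)-f(u))^2du\le K\min\{x,1\}$ for $x>0$, so
$$J_0(\alpha):=\frac1{\sigma^2\alpha}\,\sup_{x>0}\frac{\omega(x)}x$$
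is finite and positive.

A \emph{pattern} is a finite set $p=\{s_1<\dots<s_k\}$ of size $|p|=k\ge1$. Define
$$g_p(\alpha,u):=\left(\frac1{\sigma\sqrt{s_{j+1}-s_j}}\int_{s_j}^{s_{j+1}}f(u+\alpha s)\,ds\right)_{1\le j<k}.$$
If the points of $\tau+p$ are consecutive in a scheme, the corresponding block of $m(\alpha)$ is $g_p(\alpha,\alpha\tau)$. Let $q_{p,\alpha}$ be the density of $g_p(\alpha,U)+\xi$. The Shannon information and the mean Fisher information of the pattern about the phase $U$ are
$$I_p(\alpha):=\E\ln\frac{\phi(\xi)}{q_{p,\alpha}(g_p(\alpha,U)+\xi)}$$
and
$$J_p(\alpha):=\E|\partial_ug_p(\alpha,U)|^2=\sum_{j<k}\frac{\omega(\alpha(s_{j+1}-s_j))}{\sigma^2\alpha^2(s_{j+1}-s_j)}.$$
Both vanish when $k=1$, are continuous in $\alpha$, and are unchanged by a translation of $p$.

A \emph{family} is a finite list $\bp=(p_1,\dots,p_r)$ of patterns, repetitions being allowed. With $|\bp|:=\sum_l|p_l|$, its informations per observation are
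$$\bar I_{\bp}:=\frac1{|\bp|}\sum_lI_{p_l},\qquad \bar J_{\bp}:=\frac1{|\bp|}\sum_lJ_{p_l}.$$
The two constants of this paper are
\begin{equation}\label{CJ}
C(\alpha):=\sup_p\frac{I_p(\alpha)}{|p|},\qquad
J^*(\alpha,R):=\sup\big\{\bar J_{\bp}(\alpha):\bar I_{\bp}(\alpha)>R\big\},
\end{equation}
the second being defined for $R<C(\alpha)$.

\paragraph{Remarks}\quad

1) By Lemma~\ref{l:CJ} in Appendix~B, $\bar I_{\bp}$ and $\bar J_{\bp}$ are bounded on $A$ uniformly in $\bp$, and $0<C(\alpha)<\infty$.

2) The same lemma shows that $J^*(\alpha,0)=J_0(\alpha)$, and that $8\pi^2C(\alpha)\le J^*(\alpha,R)<J_0(\alpha)$ for $0<R<C(\alpha)$. Thus every exponential growth of the horizon costs some Fisher information, but this information does not vanish at the threshold.

\section{Lower bounds for an arbitrary scheme}\label{s:lower}

For an interval $B\subset A$, let $\Prob_B$ be the joint law of $(\alpha,Y)$ when $\alpha$ is uniform on $B$. We shall use the testing inequality
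\begin{equation}\label{test}
\Prob_\alpha(\bar\alpha>\alpha+d)+\Prob_{\alpha+2d}(\bar\alpha\le\alpha+d)\ge\Prob\big(\zeta^2>\tfrac14|m(\alpha+2d)-m(\alpha)|^2\big),
\end{equation}
which holds for every estimator $\bar\alpha$ by the Neyman--Pearson lemma.

\begin{proposition}\label{p:lower}
Assume A1 and $T\ge n$. With every scheme one can associate a family $\bp$ such that, for all $\eps>0$ and $x>0$, every interval $B=[b,b+n^{-1/2}]\subset A$ and every estimator $\bar\alpha$,
\begin{align}
\Prob_B\big(|\bar\alpha-\alpha|\le e^{-n(\bar I_{\bp}(b)+\eps)}\big)&=o(1),\label{lowI}\\
\Prob_B\big(T\sqrt n\,|\bar\alpha-\alpha|>x\big)&\ge\Prob\big(\zeta^2>x^2\bar J_{\bp}(b)\big)-o(1).\label{lowJ}
\end{align}
For fixed $\eps$ and $x$, the terms $o(1)$ tend to $0$ as $n\to\infty$, uniformly in $T$, the scheme, $B$ and $\bar\alpha$.
\end{proposition}

\begin{proof}
Put $\eta:=n^{-1/2}$ and $H:=n^{1/10}$.

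\medskip\noindent(i) \emph{The family.} Divide the time axis into windows $[\tau_j,\tau_j+H)$, where $\tau_j=\tau_0+jH$ and $j\in\mathbb Z$. Say that the index $i$ is \emph{cut} if $t_{i-1}$ and $t_i$ lie in different windows. If $\tau_0$ is uniform on $[0,H)$, this has probability at most $\Delta_i/H$. We can therefore fix $\tau_0$ so that
\begin{equation}\label{cut}
\sum_{i\text{ cut}}\Delta_i^{-1}\le n/H .
\end{equation}
For each window that meets the scheme, let $p_j\subset[0,H)$ be the set of its instants shifted by $-\tau_j$. These patterns form $\bp$, and $|\bp|\le n+1$. For $\alpha\in B$ and all $u$, the Cauchy--Schwarz inequality and~(\ref{osc}) give $|g_{p_j}(\alpha,u)|^2\le KH$ and
\begin{equation}\label{freeze}
|g_{p_j}(\alpha,u)-g_{p_j}(b,u)|^2\le\sigma^{-2}\int_0^Hv_{\eta H}(u+bs)^2ds\le K\eta H^2 .
\end{equation}

\medskip\noindent(ii) \emph{Proof of~(\ref{lowI}).} Let $Q(y)$ be the product of the densities $q_{p_j,b}$ over the windows and of $\phi(y_i)$ over the cut indices. Set
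$$\Lambda:=\ln\frac{\phi(Y-m(\alpha))}{Q(Y)}.$$
Apply Lemma~\ref{l:mix} of Appendix~A to each window with $\rho^2=KH$, and call $D_j$ the resulting function $D$. A cut index contributes $m_i\xi_i+m_i^2/2$ to $\Lambda$. Given $\alpha$, the variable $\Lambda$ is thus a $K\sqrt{nH}$-Lipschitz function of $\xi$, and its variance is at most $KnH$. By (\ref{m}), (\ref{cut}) and~(\ref{freeze}),
$$\E_\alpha\Lambda=\sum_j\psi_j(\alpha\tau_j)+O\big(nH^{3/2}\eta^{1/2}+n/H\big),\qquad\psi_j(u):=D_j(g_{p_j}(b,u)).$$
The function $\psi_j$ is periodic and Lipschitz, with
$$\int_0^1\psi_j=I_{p_j}(b),\qquad\int_0^1(\psi_j')^2\le KHJ_{p_j}(b)\le KH|p_j| .$$

The phases $\alpha\tau_j$ are not independent. However, for each integer $k\ne0$ the functions $\alpha\mapsto e(k\alpha\tau_j)$ are orthogonal on $[b,b+1/H]$, which contains $B$. Expand each $\psi_j$ in its Fourier series, and apply the triangle inequality and then the Cauchy--Schwarz inequality in $k$. In $L^2(\Prob_B)$ this gives
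\begin{align*}
\Big\|\sum_j\big(\psi_j(\alpha\tau_j)-I_{p_j}(b)\big)\Big\|
&\le(\eta H)^{-1/2}\sum_{k\ne0}\Big(\sum_j|\hat\psi_j(k)|^2\Big)^{1/2}\\
&\le(\eta H)^{-1/2}\Big(\sum_j\int_0^1(\psi_j')^2\Big)^{1/2}\le K\sqrt{n/\eta}.
\end{align*}
Altogether $\|\Lambda-\sum_jI_{p_j}(b)\|\le Kn^{9/10}$. Moreover $\sum_jI_{p_j}(b)\le n\bar I_{\bp}(b)+K$. With $\Lambda_0:=n(\bar I_{\bp}(b)+\eps/2)$, Chebyshev's inequality gives $\Prob_B(\Lambda>\Lambda_0)=o(1)$. For any $d>0$,
$$\Prob_B\big(|\bar\alpha-\alpha|\le d,\ \Lambda\le\Lambda_0\big)\le\frac{e^{\Lambda_0}}\eta\int\!\!\int_B1_{\{|\bar\alpha(y)-\alpha|\le d\}}\,d\alpha\,Q(y)\,dy\le\frac{2d\,e^{\Lambda_0}}\eta .$$
For $d=e^{-n(\bar I_{\bp}(b)+\eps)}$ the last term equals $2\sqrt n\,e^{-n\eps/2}$. This proves~(\ref{lowI}).

\medskip\noindent(iii) \emph{Proof of~(\ref{lowJ}).} Let $i\ge2$, $\alpha\in B$ and $u=\alpha t_{i-1}$. By~(\ref{osc}),
$$\big(f(u+\alpha\Delta_i)-f(u)\big)^2\le\big(f(u+b\Delta_i)-f(u)\big)^2+Kv_{\eta\Delta_i}(u+b\Delta_i).$$
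The right side is a nonnegative periodic function of $u$, with mean at most $\omega(b\Delta_i)+K\eta\Delta_i$. The interval $t_{i-1}B$ is covered by at most $\eta t_{i-1}+1$ periods. Since $w_1=0$, $t_{i-1}\le T$ and $\alpha\ge b$, we obtain
$$\frac1\eta\int_B|w|^2\le\Big(1+\frac1{\eta T}\Big)\frac1n\sum_i\Big(\frac{\omega(b\Delta_i)}{\sigma^2b^2\Delta_i}+K\eta\Big)\le\bar J_{\bp}(b)+o(1).$$
In the last step the cut indices contribute at most $K/H$, by~(\ref{cut}).

Now take $d=x/(T\sqrt n)$, so that $d/\eta\to0$. By the Cauchy--Schwarz inequality and~(\ref{w}), the average of $\frac14|m(\alpha+2d)-m(\alpha)|^2$ over $\alpha\in[b,b+\eta-2d]$ is at most
$$\frac{d^2}{\eta-2d}\int_B|m'|^2\le x^2\bar J_{\bp}(b)+o(1).$$
Integrate~(\ref{test}) over the same interval, and apply Jensen's inequality to the convex decreasing function $y\mapsto\Prob(\zeta^2>y)$. Since $\bar\alpha-\alpha$ has no atom under $\Prob_B$, this yields~(\ref{lowJ}).
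\end{proof}

When the delays are bounded we may take $T=Kn$, and~(\ref{lowJ}) shows that the rate $n^{3/2}$ cannot be improved. Any further gain requires unbounded delays.

\section{Efficient estimation}\label{s:eff}

Let $\cL$ be the set of even functions $L$ that are nondecreasing on $[0,\infty)$, are continuous at $0$ with $L(0)=0$, and have a polynomial majorant. This is the class of Dehay, El Waled and Monsan (2019) in dimension one. Fix $\alpha_0$ in the interior of $A$. For small $\delta>0$ define
\begin{align*}
\cR^{\rm av}_n(\delta)&:=\inf\frac1{2\delta}\int_{\alpha_0-\delta}^{\alpha_0+\delta}\E_\alpha L\big(T\sqrt n(\bar\alpha-\alpha)\big)\,d\alpha,\\
\cR^{\max}_n(\delta)&:=\inf\sup_{|\alpha-\alpha_0|\le\delta}\E_\alpha L\big(T\sqrt n(\bar\alpha-\alpha)\big).
\end{align*}
The infima are over all deterministic schemes and all estimators. Define $\cR_n^{\rm rand}(\delta)$ as $\cR_n^{\max}(\delta)$, except that the scheme may be drawn at random, independently of $W$ and $\alpha$. The draw is known to the statistician and is included in the expectation. Then
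$$\cR_n^{\rm av}\le\cR_n^{\rm rand}\le\cR_n^{\max}.$$
We say that such a risk has \emph{local limit} $y$ if $\lim_{\delta\to0}\limsup_n|\cR_n(\delta)-y|=0$.

\subsection{Maximum likelihood estimator}\label{s:mle}

The maximum likelihood estimator $\hat\alpha_n$ is any measurable minimizer of $|Y-m(\cdot)|$ over the whole of $A$.

Let $k_0$ be the smallest positive integer with $\hat f(k_0)\ne0$. Call a family \emph{separating} if $p_1=\{0,h\}$ with $0<h<1/(k_0\alpha_+)$. Fix a separating family $\bp=(p_1,\dots,p_r)$ whose patterns start at $0$, and fix $\lambda\in(0,1)$. Constants in this subsection may depend on these choices.

The \emph{burst scheme} is built as follows. Put $N:=\lfloor n/|\bp|\rfloor$ and divide $[\lambda,1]$ into $r$ equal intervals $\Gamma_1,\dots,\Gamma_r$. Divide each $T\Gamma_l$ into $N$ slots of equal length $\ell$. By A2, $\ell\to\infty$. For each slot $[s,s+\ell]$ of $T\Gamma_l$, independently, draw $\tau$ uniformly in $[s,s+\ell-\sqrt\ell\,]$ and observe at the instants $\tau+p_l$.

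For large $n$, the delay preceding each burst is at least $\sqrt\ell/2$. We call these delays \emph{long}. Let $\Pi$ be the law of the draws, and let $\nu_l$ be the average of the laws of the $N$ starting times in $T\Gamma_l$. With $V_l$ uniform on $\Gamma_l$, put
$$\tilde J(\alpha):=\frac1{|\bp|}\sum_l\E[V_l^2]\,J_{p_l}(\alpha)\ \ge\ \lambda^2\bar J_{\bp}(\alpha)>0 .$$
For a given draw, let $\kappa_n(\alpha)$ be the Kolmogorov distance between the $\Prob_\alpha$-law of $T\sqrt n(\hat\alpha_n-\alpha)$ and $\mathcal N(0,1/\tilde J(\alpha))$.

\begin{theorem}\label{th:mle}
Assume A1 and A2, and use the burst scheme of a separating family $\bp$. Let $\cK$ be a compact subset of the interior of $A$ on which $\bar I_{\bp}>R$.
\begin{itemize}
\item[(a)] For every $\eps>0$ there is $c>0$ such that, for large $n$,
$$\sup_{\alpha\in\cK}\Pi(\kappa_n(\alpha)>\eps)\le e^{-cn}.$$
Hence, for almost every draw of the sequence of schemes, $\kappa_n(\alpha)\to0$ for Lebesgue almost every $\alpha\in\cK$.
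\item[(b)] If $R=0$, then for almost every draw $\sup_{\cK}\kappa_n\to0$, and each moment of $T\sqrt n\,|\hat\alpha_n-\alpha|$ is bounded uniformly in $n$ and $\alpha\in\cK$.
\end{itemize}
\end{theorem}

\begin{proof}
All estimates are uniform in $\alpha\in\cK$. A property of the scheme holds \emph{typically} if its $\Pi$-probability is at least $1-e^{-cn}$ for large $n$. Put
$$\alpha_z:=\alpha+\frac z{T\sqrt n},\qquad\mu(z):=m(\alpha_z)-m(\alpha).$$
Then $\hat z:=T\sqrt n(\hat\alpha_n-\alpha)$ maximizes
$$\Lambda(z):=\langle\xi,\mu(z)\rangle-\tfrac12|\mu(z)|^2$$
over $\{z:\alpha_z\in A\}$. All delays are bounded below, so $|w|\le K$. By (\ref{m}) and~(\ref{w}), $|\mu|\le K\sqrt n$ and $|\mu'|\le K$.

\medskip\noindent(i) \emph{Local behaviour.} We show that, for fixed $M\ge1$ and $\eps'>0$, typically
\begin{equation}\label{local}
\big||w(\alpha)|^2-\tilde J(\alpha)\big|\le\eps',\qquad\int_{-M}^M|\mu'(z)-w(\alpha)|^2dz\le\eps' .
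\end{equation}
By~(\ref{w}) we may replace $\mu'(z)$ by $w(\alpha_z)$. The long delays contribute at most $KM\ell^{-1/2}$ to $|w(\alpha)|^2$ and to the integral. What remains of each is a sum of independent terms in $[0,KM/n]$, one for each burst.

The mean of the first sum is $\tilde J(\alpha)+o(1)$, by Lemma~\ref{l:equi}(a) and because $f$ has at most countably many discontinuities. In the second sum the arguments of $f$ are shifted by at most $M/\sqrt n$. Its mean is therefore $o(1)$, by~(\ref{osc}) and the density bound in Lemma~\ref{l:equi}(a). Hoeffding's inequality gives~(\ref{local}).

\medskip\noindent(ii) \emph{Resonant frequencies.} Say that $\alpha'\in A$ is \emph{resonant} with $\alpha$ if
$$|k\alpha+k'\alpha'|\le n/T\quad\text{for some integers }(k,k')\ne(0,0)\text{ with }|k|,|k'|\le n.$$
For large $n$ this forces $k'\ne0$. Partition the range of $z$ into its nonempty intersections $E_j$ with the intervals $[j,j+1)$, and choose $z_j\in E_j$. Call $E_j$ resonant if $\alpha_z$ is resonant for some $z\in E_j$. Each pair $(k,k')$ accounts for at most $2n^{3/2}+2$ intervals, so at most $Kn^4$ intervals are resonant.

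The $N$ bursts of pattern $p_1$ contribute independent terms to $|\mu(z_j)|^2$. By Lemma~\ref{l:sep}, each term is at most $K\min\{1,z_j^2/n\}$, and the mean of their sum is at least $c\min\{n,z_j^2\}$. By Hoeffding's inequality and a union bound, typically
$$\rho_j^2:=|\mu(z_j)|^2\ge c\min\{n,z_j^2\}\qquad\text{for all resonant }E_j .$$

Fix such a scheme. If $\hat z\in E_j$, then $\Lambda(\hat z)\ge\Lambda(0)=0$, and so
$$\sup_{z\in E_j}\langle\xi,\mu(z)\rangle\ge\tfrac12(\rho_j-K)_+^2 .$$
This supremum has mean at most $\int_{E_j}|\mu'|\le K$, and it is $(\rho_j+K)$-Lipschitz in $\xi$. Gaussian concentration gives $\Prob_\alpha(\hat z\in E_j)\le Ke^{-\rho_j^2/10}$. Summing over $j$, we get for all $x\ge0$
\begin{equation}\label{res}
\Prob_\alpha\big(|\hat z|>x,\ \hat z\text{ lies in a resonant interval}\big)\le Ke^{-cx^2}+Kn^4e^{-cn}.
\end{equation}

\medskip\noindent(iii) \emph{Non-resonant frequencies.} In this step we use the joint law of the scheme and the noise. Put $\gamma:=(\min_{\cK}\bar I_{\bp}-R)/4>0$. Let $Q(y)$ be the product of the densities $q_{p_l,\alpha}$ over the bursts and of $\phi(y_i-m_i(\alpha))$ over the long delays. Then $\hat z$ also maximizes
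$$S(z):=\phi(Y-m(\alpha_z))/Q(Y).$$
The variable $\ln S(0)$ is a sum of independent terms, one for each burst. They are uniformly sub-Gaussian by Lemma~\ref{l:mix}, and the mean of their sum is $n(\bar I_{\bp}(\alpha)+o(1))$ by Lemma~\ref{l:equi}(a). Thus, outside an event of probability $e^{-cn}$,
\begin{equation}\label{true}
\ln S(0)\ge n(R+3\gamma).
\end{equation}

Now let $\alpha'=\alpha_z$ be non-resonant. Given the scheme, the expectation of $S(z)$ factorizes. A long delay gives the factor $1$. A burst $\tau+p_l$ gives the factor $\Psi_l(\alpha\tau,\alpha'\tau)$, where
$$\Psi_l(u,u'):=\int\frac{\phi(y-g_{p_l}(\alpha,u))\,\phi(y-g_{p_l}(\alpha',u'))}{q_{p_l,\alpha}(y)}\,dy .$$
The integrand is at most $K\phi(y)e^{K|y|}$, so $\Psi_l$ is jointly continuous in $(\alpha,\alpha',u,u')$. By the definition of $q_{p_l,\alpha}$, we have $\int_0^1\Psi_l(u,u')\,du=1$. The inequality of arithmetic and geometric means and Lemma~\ref{l:equi}(b) give
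$$\E S(z)\le\prod_{l=1}^r\Big(\int\Psi_l(\alpha\tau,\alpha'\tau)\,\nu_l(d\tau)\Big)^N=e^{o(n)},$$
uniformly over non-resonant $\alpha'$.

There are at most $KT\sqrt n=e^{n(R+o(1))}$ intervals $E_j$. By Markov's inequality, outside an event of probability $e^{-n\gamma/2}$ we have $\ln S(z_j)\le n(R+\gamma)$ for all non-resonant $E_j$. Also $|\xi|\le2\sqrt n$ outside an event of probability $e^{-cn}$, and then
$$|\partial_z\ln S(z)|=|\langle\mu'(z),\xi-\mu(z)\rangle|\le K\sqrt n.$$
Comparing with~(\ref{true}), we see that $\hat z$ lies in a non-resonant interval with joint probability at most $e^{-cn}$. By Markov's inequality again, the probability of this event given the scheme is typically at most $e^{-cn/2}$. Together with~(\ref{res}), this shows that typically
\begin{equation}\label{tail}
\Prob_\alpha(|\hat z|>x)\le Ke^{-c_0x^2}+e^{-c_0n}\qquad\text{for all }x\ge0,
\end{equation}
where $K$ and $c_0>0$ do not depend on $M$ or $\eps'$.

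\medskip\noindent(iv) \emph{Proof of (a).} Fix a scheme satisfying (\ref{local}) and~(\ref{tail}), and write $w=w(\alpha)$. Since $\mu(z)-zw=\int_0^z(\mu'-w)$, the variable
$$\Xi:=\sup_{|z|\le M}\big|\Lambda(z)-z\langle\xi,w\rangle+\tfrac12z^2|w|^2\big|$$
has mean at most $KM^{3/2}\sqrt{\eps'}$. The approximating parabola is maximal at $z^*:=\langle\xi,w\rangle/|w|^2$, whose law is $\mathcal N(0,|w|^{-2})$. If $|\hat z|\le M$ and $|z^*|\le M$, then $|w|^2(\hat z-z^*)^2\le4\Xi$. Taking $M$ large and then $\eps'$ small, we obtain $\kappa_n(\alpha)\le\eps$ for large $n$. The last assertion of (a) follows from the Borel--Cantelli lemma and Fubini's theorem.

\medskip\noindent(v) \emph{Proof of (b).} Take a net in $\cK$ with mesh $\exp(-\sqrt{n\ln T})$. As $R=0$, it can be chosen with $e^{o(n)}$ points, and its mesh is eventually smaller than every power of $1/T$. By the Borel--Cantelli lemma, for almost every draw $\kappa_n\to0$ uniformly on the net, and~(\ref{tail}) eventually holds on the net. Since $|\hat z|\le KT^2=e^{o(n)}$, inequality~(\ref{tail}) bounds every moment of $\hat z$ there.

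Finally, replace a point of $\cK$ by the nearest point of the net. This changes the law of $Y$ in total variation, and the value of $\hat z$, by at most $KT\sqrt n$ times the mesh. That is again smaller than every power of $1/T$, so both conclusions extend to $\cK$.
\end{proof}

\subsection{Optimal risk}

\begin{theorem}\label{th:main}
Assume A1 and A2, and let $\alpha_0$ be interior to $A$.
\begin{itemize}
\item[(a)] If $R<C(\alpha_0)$ and $L\in\cL$ is bounded, then $\cR_n^{\rm av}$ and $\cR_n^{\rm rand}$ have the local limit
$$\E L\Big(\zeta\big/\sqrt{J^*(\alpha_0,R)}\Big).$$
\item[(b)] If $R>C(\alpha_0)$ and $L\in\cL$ is bounded, then all three risks have the local limit $\sup L$.
\item[(c)] If $R=0$, then for every $L\in\cL$ all three risks have the local limit $\E L\big(\zeta/\sqrt{J_0(\alpha_0)}\big)$.
\item[(d)] If $R>0$ and $L(x)=|x|^a$ with $a$ large enough, then all three risks tend to infinity for each fixed $\delta$.
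\end{itemize}
The limits in (a) and (c) are approached arbitrarily closely by the maximum likelihood estimator under burst schemes.
\end{theorem}

\begin{proof}
Put $\cK:=[\alpha_0-\delta,\alpha_0+\delta]$. Up to a set of length at most $n^{-1/2}$, it is a union of non-overlapping intervals $B=[b,b+n^{-1/2}]$. For the lower bounds, take any scheme and any estimator, and let $\bp$ be the family given by Proposition~\ref{p:lower}.

\medskip\noindent(i) \emph{Lower bound in (a) and (c).} Fix $x>0$. If $\bar I_{\bp}(b)\le R-\delta$, then~(\ref{lowI}) with $\eps=\delta/2$ gives $\Prob_B(T\sqrt n|\bar\alpha-\alpha|>x)=1-o(1)$. Otherwise, Lemma~\ref{l:CJ}(c) and the definition of $J^*$ give
$$\bar J_{\bp}(b)\le J_\delta:=J^*(\alpha_0,R-K\delta)+K\delta,$$
and we apply~(\ref{lowJ}). In both cases
$$\Prob_B\big(T\sqrt n\,|\bar\alpha-\alpha|>x\big)\ge\Prob\big(|\zeta|/\sqrt{J_\delta}>x\big)-o(1).$$
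Average over the intervals $B$, integrate with respect to $dL(x)$ on $(0,\infty)$, and use Fatou's lemma. This gives $\liminf_n\cR^{\rm av}_n(\delta)\ge\E L(\zeta/\sqrt{J_\delta})$. By Lemma~\ref{l:CJ}(b), $J_\delta\to J^*(\alpha_0,R)$ as $\delta\to0$, and $J^*(\alpha_0,0)=J_0(\alpha_0)$.

\medskip\noindent(ii) \emph{Upper bound in (a) and (c).} Given $\eps>0$, choose a family with $\bar I_{\bp}(\alpha_0)>R$ and $\bar J_{\bp}(\alpha_0)>J^*(\alpha_0,R)-\eps$. Repeat it many times and add one pattern $\{0,h\}$ with $h$ small. The new family is separating and satisfies the same strict inequalities. By continuity they hold on $\cK$ when $\delta$ is small.

For bounded $L$, Theorem~\ref{th:mle}(a) gives
$$\limsup_n\cR_n^{\rm rand}(\delta)\le\E L\Big(\zeta\big/\sqrt{\lambda^2(J^*(\alpha_0,R)-\eps)}\Big).$$
When $R=0$, fix a draw as in Theorem~\ref{th:mle}(b). By uniform integrability, the same bound then holds for $\cR_n^{\max}$ and every $L\in\cL$. Let $\delta\to0$, and then $\eps\to0$ and $\lambda\to1$.

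\medskip\noindent(iii) \emph{Proof of (b).} By Lemma~\ref{l:CJ}(c), $\bar I_{\bp}(b)\le C(\alpha_0)+K\delta$ for every family. So for every $R'>C(\alpha_0)$ and all small $\delta$, relation~(\ref{lowI}) gives
\begin{equation}\label{exp}
\Prob_{\cK}\big(|\bar\alpha-\alpha|\le e^{-nR'}\big)\to0,
\end{equation}
uniformly in the horizon, the scheme and the estimator. Choose $R'<R$. Then $T\sqrt n\,e^{-nR'}\to\infty$, which proves (b).

\medskip\noindent(iv) \emph{Proof of (d).} By~(\ref{m}), $|m(\alpha')-m(\alpha)|^2\le Kn$ for every scheme. Integrating~(\ref{test}) with $d=\delta/2$ over $[\alpha_0-\delta,\alpha_0]$ gives $\Prob_{\cK}(|\bar\alpha-\alpha|\ge\delta/2)\ge e^{-Kn}$. Hence $\cR_n^{\rm av}(\delta)\ge(T\delta/2)^ae^{-Kn}$, which tends to infinity when $aR>K$.
\end{proof}

\paragraph{Remarks}\quad

1) Take $T=e^{nR}$ with $0<R<C(\alpha_0)$. Part (a) then gives an error $o(e^{-nR})$ in $\Prob_{\cK}$-probability for small $\delta$, by the scheme used in its proof. By~(\ref{exp}), no horizon allows an exponent larger than $C(\alpha_0)$. So $C(\alpha_0)$ is the exact local exponent of the accuracy of $n$ observations.

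2) Step (i) in the proof of Theorem~\ref{th:mle} does not use the value of $R$. The quadratic expansion of the likelihood at scale $1/(T\sqrt n)$ therefore remains valid above the threshold. Local asymptotic normality does not detect the failure in part (b).

3) The nearly optimal patterns depend on $\alpha_0$, as is usual in locally optimal design. Given the scheme, the estimator does not. For $0<R<C(\alpha_0)$, the value in (a) is a lower bound for $\cR_n^{\max}$, but we do not claim that deterministic schemes attain it uniformly in $\alpha$.

\section{Sinusoidal model}\label{s:sin}

Take $f(u)=\cos2\pi u$, so that $\omega(x)=2\sin^2\pi x$. Let $x_*\approx0.371$ be the maximizer of $\sin^2(\pi x)/x$. For the pair $p=\{0,x/\alpha\}$, the function $g_p(\alpha,\cdot)$ is a sinusoid of amplitude $|\sin\pi x|/(\pi\sigma\sqrt{\alpha x})$. Let $\varrho$ be this amplitude at $x=x_*$, so that $J_0(\alpha)=2\pi^2\varrho^2$. Let $\iota(\varrho)$ be the mutual information between $U$ and $\varrho\cos2\pi U+\zeta$, with $\zeta$ independent of $U$.

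\begin{proposition}
There are absolute constants $\varrho_0$ and $K$ with the following property. If $\varrho\ge\varrho_0$, the supremum defining $C(\alpha)$ is attained by the pair $\{0,x_*/\alpha\}$, and
$$C(\alpha)=\tfrac12\iota(\varrho),\qquad\big|C(\alpha)-\tfrac12\ln\varrho\big|\le K.$$
Moreover, for $0\le R<C(\alpha)$,
$$0\le\frac{J^*(\alpha,R)}{J_0(\alpha)}-\Big(1-\frac R{2C(\alpha)}\Big)\le\frac K{\ln\varrho}.$$
\end{proposition}

\begin{proof}
The differential entropy of $\varrho\cos2\pi U$ is $\ln(\pi\varrho/2)$, and adding $\zeta$ does not decrease it. Hence $\iota(\varrho)\ge\ln\varrho-K$. For a family of mean pattern size $k$ and for $\varrho\ge1$, Lemma~\ref{l:CJ}(a) gives
\begin{equation}\label{sinI}
\bar I_{\bp}\le k^{-1}\ln\big(1+\varrho\sqrt{\pi(k-1)}\big)\le k^{-1}\ln\varrho+K .
\end{equation}
For large $\varrho$, every pattern with at least three points therefore has $I_p/|p|<\iota(\varrho)/2$. Among pairs, the information is nondecreasing in the amplitude, by~(\ref{snr}) below. Together with~(\ref{sinI}) for $k=2$, this proves the assertions on $C=C(\alpha)$.

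An equidistant pattern with $k\ge2$ points and step $x_*/\alpha$ has $I_p\ge\iota(\varrho)=2C$ and $J_p=(k-1)J_0$. Mixing such patterns gives, for each rational $k\ge2$, a family with $\bar I_{\bp}\ge2C/k$ and $\bar J_{\bp}=(1-1/k)J_0$. Letting $1/k$ decrease to $R/(2C)$ proves the lower bound on $J^*$. Conversely, if $\bar I_{\bp}>R$, then~(\ref{sinI}) gives $1/k\ge(R-K)/(2C)$. The upper bound follows from $\bar J_{\bp}\le(1-1/k)J_0$.
\end{proof}

Thus, at low noise, the largest exponent is obtained by observing in widely spaced pairs, the two instants of a pair being about $0.371$ periods apart. As $R$ goes from $0$ to the threshold, the optimal Fisher information falls almost linearly to about half of its initial value.

\section{Appendix A}

We have used the following standard facts (Boucheron, Lugosi and Massart 2013). A $\rho$-Lipschitz function of $\xi$ has variance at most $\rho^2$. It exceeds its mean by $y>0$ with probability at most $e^{-y^2/(2\rho^2)}$. A sum of at most $n$ independent, uniformly sub-Gaussian variables deviates from its mean by $\eps n$ with probability at most $2e^{-c\eps^2n}$.

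\begin{lemma}\label{l:mix}
Let $G$ be a random vector independent of $\xi$, with $|G|\le\rho$, and let $q$ be the density of $G+\xi$. Put
$$\chi(x,y):=\ln\frac{\phi(y)}{q(x+y)},\qquad D(x):=\E\chi(x,\xi).$$
For $|x|\le\rho$, the function $\chi(x,\cdot)$ is $2\rho$-Lipschitz and $|\chi(x,0)|\le2\rho^2$. The function $D$ is $2\rho$-Lipschitz on the ball $\{|x|\le\rho\}$.
\end{lemma}

\begin{proof}
We have $\chi(x,y)=-\ln\E\exp(-\langle y,x-G\rangle-\frac12|x-G|^2)$, which gives the bound at $y=0$. With $\bar G:=\E[G\mid G+\xi=x+y]$, differentiation gives $\nabla_y\chi=x-\bar G$ and $\nabla_x\chi=y+x-\bar G$. It remains to use $|x-\bar G|\le2\rho$ and $\E\xi=0$.
\end{proof}

The next two lemmas are in the setting of Section~\ref{s:mle}. Lemma~\ref{l:equi} holds along arbitrary sequences of frequencies, so by compactness the limits derived from it are uniform.

\begin{lemma}\label{l:equi}
Let $\tau$ have law $\nu_l$, and let $\alpha_n,\alpha_n'\in A$.
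\begin{itemize}
\item[(a)] For large $n$, $\alpha_n\tau\bmod1$ has a density bounded by $2$. The pair $(\alpha_n\tau\bmod1,\tau/T)$ converges in law to $(U,V_l)$, with independent components.
\item[(b)] If $\alpha'_n$ is not resonant with $\alpha_n$, then $(\alpha_n\tau,\alpha_n'\tau)\bmod1$ converges in law to the uniform law on the two-dimensional torus.
\end{itemize}
\end{lemma}

\begin{proof}
The law $\nu_l$ is uniform on a subset of $T\Gamma_l$ of relative measure $1-\ell^{-1/2}$. For each fixed subinterval $\Gamma$ of $\Gamma_l$, the length of $\alpha_nT\Gamma$ tends to infinity. These two facts give (a). The first also gives
\begin{equation}\label{weyl}
\Big|\int e(y\tau)\,\nu_l(d\tau)\Big|\le\frac K{T|y|}+2\ell^{-1/2},\qquad y\ne0 .
\end{equation}
In case (b), $T|k\alpha_n+k'\alpha'_n|>n$ for each fixed $(k,k')\ne(0,0)$ and large $n$. Weyl's criterion concludes the proof.
\end{proof}

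\begin{lemma}\label{l:sep}
Let $g:=g_{p_1}$. For $\alpha,\alpha'\in A$ put
$$G(\tau):=g(\alpha',\alpha'\tau)-g(\alpha,\alpha\tau),\qquad\theta:=\min\{1,T^2(\alpha'-\alpha)^2\}.$$
For large $n$, uniformly in $\alpha$ and $\alpha'$, we have $G^2\le K\theta$ on $[0,T]$ and $\int G^2d\nu_1\ge c\,\theta$.
\end{lemma}

\begin{proof}
The function $g(\alpha,u)=(F(u+\alpha h)-F(u))/(\sigma\alpha\sqrt h)$ is bounded and Lipschitz, which gives the upper bound. Its Fourier series is
$$g(\alpha,u)=\sum_{|k|\ge k_0}\gamma_k(\alpha)e(ku),\qquad\gamma_k(\alpha)=\hat f(k)\,\frac{e(k\alpha h)-1}{2\pi\mathrm{i}k\,\sigma\alpha\sqrt h}.$$
Here $|\gamma_k|\le K/k^2$ by A1, and $|\gamma_{k_0}|\ge c$ on $A$ by the choice of $h$.

Suppose that the lower bound fails. Then, along a subsequence of $n$, there are $\alpha<\alpha'$ with $\theta^{-1}\int G^2d\nu_1\to0$. We may assume that $\alpha\to\alpha_*$ and $T(\alpha'-\alpha)\to v\in[0,\infty]$.

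Let $v=\infty$. Apart from the term $-\gamma_{k_0}(\alpha)e(k_0\alpha\tau)$, all frequencies in the expansion of $G$ are at distance at least $\min\{\alpha'-\alpha,\alpha_-\}$ from $k_0\alpha$. By~(\ref{weyl}),
$$\int G(\tau)e(-k_0\alpha\tau)\,\nu_1(d\tau)=-\gamma_{k_0}(\alpha)+o(1).$$
So $\int G^2d\nu_1$ is bounded away from $0$, a contradiction.

Let $v<\infty$. Then
$$\frac{G(\tau)}{T(\alpha'-\alpha)}=\frac\tau T\int_0^1\partial_ug\big(\alpha,\alpha\tau+s(\alpha'-\alpha)\tau\big)\,ds+O(1/T).$$
This variable is bounded. By Lemma~\ref{l:equi}(a) and the almost everywhere continuity of $f$, it converges in law. The limit is $V_1\partial_ug(\alpha_*,U)$ if $v=0$, and $(g(\alpha_*,U+vV_1)-g(\alpha_*,U))/v$ if $v>0$. The function $g(\alpha_*,\cdot)$ is Lipschitz and not constant, so its derivative is not null and its periods form a discrete set. In both cases the limit has a positive second moment, again a contradiction.
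\end{proof}

\section{Appendix B}

We collect the properties of the constants~(\ref{CJ}). The logarithmic bound below is a Gaussian version of Theorem~1 of G\'orecki et al.\ (2024), and is proved in the same way.

\begin{lemma}\label{l:CJ}
Assume A1 and let $\alpha\in A$.
\begin{itemize}
\item[(a)] If $\bp$ has $r$ patterns and $k=|\bp|/r$, then at $\alpha$
$$8\pi^2\bar I_{\bp}\le\bar J_{\bp}\le\Big(1-\frac1k\Big)J_0,\qquad\bar I_{\bp}\le\frac1k\ln\Big(1+\sqrt{\frac{(k-1)J_0}{2\pi}}\Big).$$
\item[(b)] We have $0<C(\alpha)<\infty$. The function $J^*(\alpha,\cdot)$ is nonincreasing, concave and continuous on $(-\infty,C(\alpha))$, and equals $J_0(\alpha)$ at $0$. For $0<R<C(\alpha)$, we have $8\pi^2C(\alpha)\le J^*(\alpha,R)<J_0(\alpha)$.
\item[(c)] For $b\in A$, let $\bp'$ be the family $\bp$ dilated by $b/\alpha$. Then
$$|\bar I_{\bp}(b)-\bar I_{\bp'}(\alpha)|+|\bar J_{\bp}(b)-\bar J_{\bp'}(\alpha)|\le K|b-\alpha|,$$
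where $K$ does not depend on $\bp$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $g=g_p(\alpha,\cdot)$. By definition $J_p\le(|p|-1)J_0$. For every probability density $q$,
$$I_p\le\E\ln\frac{\phi(\xi)}{q(g(U)+\xi)}.$$
The choice $q=\phi$ gives $I_p\le\frac12\E|g(U)|^2$. Since $g$ has mean zero, Wirtinger's inequality bounds this by $J_p/(8\pi^2)$.

Next take $q$ proportional to $q^*(y):=\sup_u\phi(y-g(u))$, which gives $I_p\le\ln\int q^*$. We have
$$q^*(y)\le\phi(y-g(0))+\int_0^1\langle g'(u),y-g(u)\rangle_+\,\phi(y-g(u))\,du .$$
Integrating in $y$ gives $\int q^*\le1+\E|g'(U)|/\sqrt{2\pi}\le1+\sqrt{J_p/(2\pi)}$. Sum these bounds over the patterns, using Jensen's inequality for the last one.

\medskip\noindent(b) Part (a) gives $C<\infty$. The function $g$ of Lemma~\ref{l:sep} is not constant, so $C>0$. The function $J^*$ is bounded and nonincreasing in $R$. Joining $|\bp'|$ copies of a family $\bp$ to $|\bp|$ copies of a family $\bp'$ averages both informations. Hence $J^*$ is midpoint concave, and therefore concave and continuous.

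For $R<0$ the constraint in~(\ref{CJ}) is void, and long equidistant patterns give $J^*=J_0$. By continuity this also holds at $R=0$. The bound $J^*\ge8\pi^2C$ follows from (a). If $\bar I_{\bp}>R>0$, the last inequality in (a) bounds $k$ in terms of $R$ and $J_0$. Thus $J^*<J_0$.

\medskip\noindent(c) For corresponding patterns, $g_p(b,\cdot)=\sqrt{\alpha/b}\;g$ with $g:=g_{p'}(\alpha,\cdot)$. This settles the claim for $\bar J$. Let $I(s)$ be the mutual information between $U$ and $\sqrt s\,g(U)+\xi$. For $s<s'$, an observation at level $s'$ is equivalent, by sufficiency, to two conditionally independent observations at levels $s$ and $s'-s$. Therefore
\begin{equation}\label{snr}
0\le I(s')-I(s)\le I(s'-s)\le\tfrac12(s'-s)\,\E|g(U)|^2\le K(s'-s)|p| .
\end{equation}
Apply this to the levels $1$ and $\alpha/b$, and sum over the patterns.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

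Bosch, L.H., Plenio, M.B. (2026). Optimal and adaptive Bayesian sampling for non-linear parameter estimation under white noise. arXiv:2606.19896.

Boucheron, S., Lugosi, G., Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Boufounos, P., Cevher, V., Gilbert, A.C., Li, Y., Strauss, M.J. (2015). What's the frequency, Kenneth?: Sublinear Fourier sampling off the grid. \emph{Algorithmica} 73, 261--288.

Chazan, D., Zakai, M., Ziv, J. (1975). Improved lower bounds on signal parameter estimation. \emph{IEEE Trans. Inform. Theory} 21, 90--93.

Dehay, D., El Waled, K., Monsan, V. (2019). Parametric estimation for a signal-plus-noise model from discrete time observations. arXiv:1903.06447.

G\'orecki, W., Lu, X., Macchiavello, C., Maccone, L. (2024). Mutual information bounded by Fisher information. arXiv:2403.10248.

Guti\'errez-Rubio, \'A., Stano, P., Loss, D. (2020). Optimal frequency estimation and its application to quantum dots. arXiv:2004.12049.

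H\"opfner, R., Kutoyants, Yu.A. (2010). Estimating a periodicity parameter in the drift of a time inhomogeneous diffusion. arXiv:1010.5105.

Ibragimov, I.A., Has'minskii, R.Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

Kitaev, A.Yu. (1995). Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.

L\'evy-Leduc, C., Moulines, E., Roueff, F. (2008). Frequency estimation based on the cumulated Lomb--Scargle periodogram. arXiv:0801.0158.

Merhav, N. (2012). Exponential error bounds on parameter modulation-estimation for discrete memoryless channels. arXiv:1212.4649.

Price, E., Song, Z. (2015). A robust sparse Fourier transform in the continuous setting. \emph{Proc. 56th IEEE Symposium on Foundations of Computer Science}; arXiv:1609.00896.

Serra, P. (2026). A semi-parametric Bernstein--von Mises theorem at rate $n^{-3/2}$ for frequency estimation. arXiv:2611.00821.

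Shannon, C.E. (1957). Certain results in coding theory for noisy channels. \emph{Information and Control} 1, 6--25.

Trittler, S., Hamprecht, F.A. (2009). Near-optimum sampling design and an efficient algorithm for single tone frequency estimation. \emph{Digital Signal Processing} 19, 628--639.

Verd\'u, S. (1990). On channel capacity per unit cost. \emph{IEEE Trans. Inform. Theory} 36, 1019--1030.

Verd\'u, S., Han, T.S. (1994). A general formula for channel capacity. \emph{IEEE Trans. Inform. Theory} 40, 1147--1157.

\endgroup
\end{document}
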